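\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\prob}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\tto}{\xrightarrow{\tau}}
\newcommand{\tW}{\tau_{\mathrm{W}}}
\newcommand{\tA}{\tau_{\mathrm{Atom}}}
\newcommand{\tTV}{\tau_{\mathrm{TV}}}
\newcommand{\tT}{\tau_{\mathrm{Trivial}}}

\title{Coordinate-Free Convergence in\\ Generative Adversarial Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
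Liu, Bousquet and Chaudhuri ordered the objective functions of generative adversarial networks by the strength of the convergence they enforce. Every class in their hierarchy has a property that they did not require: a convergent sequence remains convergent when the sample space is reparametrized by a homeomorphism. We ask which other adversarial divergences are coordinate-free in this sense.

We study this question on $\Real^d$ and on closed manifolds, for $d\geq 2$. Among integral probability metrics there are exactly four coordinate-free classes, so exactly one is missing from the known hierarchy. It lies strictly between the Wasserstein distance and total variation, and it contains the Gaussian MMD with an adversarially chosen bandwidth. More generally, we show that convergence in any bounded coordinate-free divergence depends only on local precision--recall curves. When real and generated samples are scored separately, this gives a complete classification at nonatomic targets of full support: convergence means weak convergence together with a list of budgets on local $f$-divergences.
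\end{abstract}

\section{Introduction}
A generative adversarial network (GAN)~\cite{GAN} fits a distribution $\nu$ to a target $\mu$ by minimizing an objective of the form $\sup_{f\in\mathcal F}\bbE_{\mu\otimes\nu}[f]$. Liu, Bousquet and Chaudhuri~\cite{LBC} call such an objective an \emph{adversarial divergence}, and they compare two objectives by comparing their convergent sequences. Their Figure~1 displays five equivalence classes. The weakest contains the Wasserstein distance and the maximum mean discrepancy (MMD). The next contains total variation and the Jensen--Shannon divergence. Above it lie the two Kullback--Leibler divergences and a trivial divergence.

These five classes share a symmetry. If $\nu_n$ converges to $\mu$ and $g$ is a homeomorphism of the sample space, then the image of $\nu_n$ converges to the image of $\mu$. For an $f$-divergence, $g$ does not change the value. For the Wasserstein distance it can change the value drastically, but not whether the value tends to zero. This weaker invariance is what one needs if the success of training is not to depend on how the data are encoded. It is also intrinsic to the framework of~\cite{LBC}. Adversarial divergences are defined using only the topology of the sample space, so homeomorphisms act on the hierarchy, and the five classes are fixed points. What are the other fixed points? The main region of interest is the one between the Wasserstein distance and total variation, which contains every bounded objective.

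In Section~\ref{sec:profiles} we show that this qualitative invariance forces a form of the data-processing inequality. If a bounded coordinate-free divergence tends to zero along one sequence, then it does so along every weakly convergent sequence that is locally at least as hard to tell from the target. From this we derive a normal form for the bounded coordinate-free divergences whose discriminators score the two samples separately.

In Section~\ref{sec:metric} we show that the list becomes finite if convergence is also required to come from a metric. In particular, a coordinate-free integral probability metric is equivalent to the Wasserstein distance, to total variation, to the trivial divergence, or to one further metric. Convergence in that metric means weak convergence together with convergence of the mass of every point.

\section{Notations}
The sample space $X$ is either $\Real^d$ or a compact connected smooth $d$-manifold without boundary, embedded in a Euclidean space. We always assume $d\ge2$. We use the bounded metric $\rho(x,y)=\min(|x-y|,1)$. The group $G$ of homeomorphisms of $X$ carries the compact-open topology, which makes it a Polish group.

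We write $\prob(X)$ for the Borel probability measures and $\wto$ for weak convergence. The image of $\mu$ under a map $T$ or a Markov kernel $P$ is $T\mu$ or $P\mu$. The total variation norm is $\norm{\cdot}$, and $\alpha\wedge\beta$ is the largest measure below both $\alpha$ and $\beta$. An \emph{OU measure} (after Oxtoby and Ulam) is a probability measure with full support and no atoms, for example one with a positive density.

We denote by $\tW$ the Wasserstein-1 distance for $\rho$, which metrizes weak convergence, and we put $\tTV(\mu||\nu)=1-\norm{\mu\wedge\nu}$. The divergence $\tT(\mu||\nu)$ is $0$ if $\mu=\nu$ and $+\infty$ otherwise.

\section{General Framework}\label{sec:framework}
\begin{definition}[Divergence]
A divergence is a function
\[
\tau(\mu||\nu)=\sup_{f\in\mathcal F}\bbE_{\mu\otimes\nu}[f],\qquad \mathcal F\subseteq C_b(X^2),
\]
on $\prob(X)^2$ such that $\tau\ge0$, $\tau(\mu||\mu)=0$, and $\tau(\mu||\nu_n)\to0$ implies $\nu_n\wto\mu$. We write $\nu_n\tto\mu$ for $\tau(\mu||\nu_n)\to0$.
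\end{definition}
For compact $X$, Theorem~10 of~\cite{LBC} shows that these are exactly the strict adversarial divergences that vanish on the diagonal. As in~\cite{LBC}, $\tau_1$ is \emph{stronger} than $\tau_2$ if convergence in $\tau_1$ implies convergence in $\tau_2$, and the two are \emph{equivalent} if each is stronger than the other.

\begin{definition}[Coordinate-free divergence]
A divergence $\tau$ is coordinate-free if $\nu_n\tto\mu$ implies $g\nu_n\tto g\mu$ for every $g\in G$.
\end{definition}
The definition asks for no invariance of $\mathcal F$ or of the values of $\tau$, and for no uniformity in $g$. We will combine it with the following properties.
\begin{enumerate}
\item[(a)] $\tau$ is \emph{bounded} if $\tau\le M$ for a constant $M$.
\item[(b)] $\tau$ is \emph{unpaired} if $\mathcal F$ can be chosen to consist of functions $u(x)+v(y)$. This is the form of the GAN, $f$-GAN, MMD-GAN and Wasserstein-GAN objectives.
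\item[(c)] $\tau$ is an \emph{integral probability metric} (IPM) if $\tau(\mu||\nu)=\sup_{v\in\mathcal V}|\bbE_\mu[v]-\bbE_\nu[v]|$ for some $\mathcal V\subseteq C_b(X)$. Infinite values are allowed.
\item[(d)] $\tau$ is \emph{metrizable} if some metric on $\prob(X)$ has the same convergent sequences, with the same limits. Every IPM is metrizable, and so is the Jensen--Shannon divergence.
\end{enumerate}
Every divergence is jointly weakly lower semi-continuous and convex in each argument, and an unpaired divergence is jointly convex. Convexity here includes infinite mixtures. If $\tau\le M$, separate convexity gives, for $\alpha,\beta\in\prob(X)$ and $t\geq 0$,
\begin{equation}\label{slack}
\alpha\le(1+t)\mu,\quad \beta\le(1+t)\nu\quad\Longrightarrow\quad \tau(\mu||\nu)\le\tau(\alpha||\beta)+2tM.
\end{equation}
Taking $\alpha=\beta$ proportional to $\mu\wedge\nu$ shows that every bounded divergence lies between $\tW$ and $\tTV$.

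\section{Profiles of Convergent Sequences}\label{sec:profiles}
Consider the uniform target on a torus and two sequences of generated densities, each taking the values $1/2$ and $3/2$ in locally equal proportions. The first consists of finer and finer stripes, and the second of finer and finer isolated spots. Both converge weakly, and neither converges in total variation. No homeomorphism turns stripes into spots, so one might expect some coordinate-free divergence to accept one sequence and reject the other. We will see that no bounded one does.

The relevant information is carried by the measures $\nu\wedge\gamma\mu$, $\gamma>0$. Their mass is the least weighted error $\nu(A)+\gamma\mu(A^c)$ of a discriminator that declares the points of $A$ to be real. As $\gamma$ varies, it traces the precision--recall curve of~\cite{PR}. We need a local and asymptotic version of this curve.

Let $\cE$ be the set of concave nondecreasing functions on $(0,\infty)$ that lie between $0$ and $e^{\max}(\gamma)=\min(1,\gamma)$. These functions are $1$-Lipschitz, and $\cE$ is a compact metrizable convex set under pointwise convergence. A \emph{field} is a Borel map $x\mapsto e_x$ from $X$ to $\cE$.

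\begin{definition}[Profile]
A sequence $\nu_n\wto\mu$ has the field $e$ as its profile if, for every $\gamma>0$, the measures $\nu_n\wedge\gamma\mu$ converge weakly to $e_x(\gamma)\,\mu(dx)$.
\end{definition}
The $\mu$-densities of $\nu_n\wedge\gamma\mu$ are bounded by $\gamma$. So the convergence is weak-* convergence in $L^\infty(\mu)$, and it holds on every Borel set. By weak-* compactness at rational $\gamma$, every weakly convergent sequence has a subsequence with a profile. Convergence in total variation corresponds to $e_x(1)=1$ almost everywhere, and asymptotic singularity corresponds to $e=0$. If $(\nu_n)$ has profile $e$, then $(g\nu_n)$ has profile $e\circ g^{-1}$.

\begin{theorem}\label{thm:compare}
Let $\tau$ be a bounded coordinate-free divergence, and let $\mu\in\prob(X)$. Suppose that $\nu_n\wto\mu$ and $\nu_n'\wto\mu$ have profiles $e$ and $e'$, with $e_x\le e'_x$ for $\mu$-almost every $x$. If $\nu_n\tto\mu$, then $\nu'_n\tto\mu$.
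\end{theorem}

The target is arbitrary here, and $\tau$ need not be unpaired. Let $K_\tau(\mu)$ be the set of profiles of sequences $\nu_n\tto\mu$. Theorem~\ref{thm:compare} gives a criterion for comparing any two bounded coordinate-free divergences: $\tau_1$ is stronger than $\tau_2$ if and only if $K_{\tau_1}(\mu)\subseteq K_{\tau_2}(\mu)$ for all $\mu$.

We now determine which sets of profiles occur for unpaired divergences. Let $\cC$ be the cone of functions on $\cE$ that are maxima of finitely many functions of the form
\begin{equation}\label{piece}
e\longmapsto c-\sum_{i=1}^l w_i\,e(\gamma_i),\qquad c\in\Real,\quad w_i\ge0,\quad\gamma_i>0.
\end{equation}
The quantity $e^{\max}(\gamma)-\norm{\nu\wedge\gamma\mu}$ is an $f$-divergence, so \eqref{piece} is a local $f$-divergence minus an allowance.

\begin{definition}[Convergence within budgets]
A budget is a function $\Psi\in\cC$ with $\Psi(e^{\max})\le0$. A sequence converges to $\mu$ within the budgets $(\Psi_j)_{j\ge1}$ if it converges weakly to $\mu$ and every profile $e$ of a subsequence satisfies $\int\Psi_j(e_x)\,d\mu(x)\le0$ for all $j$.
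\end{definition}

\begin{theorem}\label{thm:budgets}
\textnormal{(i)} For every sequence of budgets there is a bounded, unpaired, coordinate-free divergence whose convergence, at every target, is convergence within those budgets.

\textnormal{(ii)} For every bounded, unpaired, coordinate-free divergence $\tau$ there is a sequence of budgets such that, at every OU target, convergence in $\tau$ is convergence within those budgets.
\end{theorem}

\subsection{Example: Total Variation Budgets}\label{sec:tvbudget}
For $c\in[0,1]$, the single budget $1-e(1)-c$ describes the divergence $\tW+(\tTV-c)_+$. These divergences are pairwise inequivalent. To see this, let $\mu$ be nonatomic and let $\hat\mu_n\wto\mu$ be finitely supported. Then $(1-s)\mu+s\hat\mu_n$ converges exactly when $s\le c$. So there is a continuum of coordinate-free classes between $\tW$ and $\tTV$.

The budget $(1-e(1)-c)_+$ imposes the same allowance in every region of $X$ separately. For $0<c<1$ it is strictly more demanding, since it rejects a sequence that discretizes $\mu$ on a set of mass $c$ and equals $\mu$ elsewhere. This is why profiles have to be local.

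\section{Metrizable Convergence}\label{sec:metric}
For $0<c<1$, the divergences of Section~\ref{sec:tvbudget} behave unlike a distance. One can spend the allowance in a very small step, take the result as a new target, and spend it again. Under a metric such steps can be concatenated, so any tolerance for oscillation should be amplified into complete tolerance. This suggests that only $\tW$ and $\tTV$ survive. In fact one more class does, because a divergence can treat atoms differently from diffuse mass.

Let $\mathrm{MMD}_h$ be the MMD of the Gaussian kernel $k_h(x,y)=\exp(-|x-y|^2/h^2)$. Letting the discriminator choose the bandwidth, as in~\cite{KernelChoice}, gives the bounded IPM
\[
\tA(\mu||\nu)=\sup_{h>0}\mathrm{MMD}_h(\mu,\nu).
\]
\begin{lemma}\label{lem:atom}
We have $\tA(\mu||\nu_n)\to0$ if and only if $\nu_n\wto\mu$ and $\nu_n(\{x\})\to\mu(\{x\})$ for every $x\in X$. In particular, $\tA$ is coordinate-free.
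\end{lemma}
Moving point masses show that $\tA$ is strictly stronger than $\tW$. Discrete approximations of a nonatomic measure show that it is strictly weaker than $\tTV$.

\begin{theorem}\label{thm:three}
A bounded, unpaired, metrizable, coordinate-free divergence is equivalent to exactly one of $\tW$, $\tA$ and $\tTV$.
\end{theorem}

For IPMs, boundedness need not be assumed.

\begin{corollary}\label{cor:ipm}
If a divergence is a coordinate-free IPM, then it is equivalent to exactly one of the four IPMs $\tW$, $\tA$, $\tTV$ and $\tT$ in Figure~\ref{fig}.
\end{corollary}

\begin{figure}[ht]
\centering
\fbox{\parbox{2.4cm}{\centering $\tW$\\ \footnotesize weak\\ convergence}} $\Leftarrow$
\fbox{\parbox{2.4cm}{\centering $\tA$\\ \footnotesize weak, and\\ at every point}} $\Leftarrow$
\fbox{\parbox{2.4cm}{\centering $\tTV$\\ \footnotesize convergence\\ in norm}} $\Leftarrow$
\fbox{\parbox{2.4cm}{\centering $\tT$\\ \footnotesize eventual\\ equality}}
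\caption{All coordinate-free classes of integral probability metrics.}\label{fig}
\end{figure}

For general critics $f(x,y)$, there is still nothing between weak convergence and total variation at OU targets.

\begin{theorem}\label{thm:paired}
Let $\tau$ be a bounded, metrizable, coordinate-free divergence. Either convergence in $\tau$ is total variation convergence at every OU target, or it is weak convergence at every nonatomic target.
\end{theorem}

Section~\ref{sec:tvbudget} shows that Theorem~\ref{thm:three} needs metrizability, and $\tT$ shows that it needs boundedness. The next two examples concern its other hypotheses.

\subsection{Example: Paired Critics}\label{sec:pairedex}
Define
\[
\tau(\mu||\nu)=\tW(\mu||\nu)+\int\rho\;d\,|\mu\otimes\nu-\nu\otimes\mu|.
\]
The second term comes from the critics $\rho(x,y)(s(x,y)-s(y,x))$ with $s$ continuous and $|s|\le1$, so $\tau$ is a bounded divergence. At a point mass $\mu$ we have $\tau\le3\tW$.

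At any other target there are $\mu$-continuity sets $V_1,V_2$ of positive mass, a cover $X=A_1\cup A_2$, and $r>0$ such that $\rho\ge r$ on $A_i\times V_i$. Then
\[
\norm{(\nu(V_i)\mu-\mu(V_i)\nu)|_{A_i}}\le\tau(\mu||\nu)/r .
\]
So convergence in $\tau$ is weak convergence at point masses and total variation convergence elsewhere. This is coordinate-free. It is metrized by $\tW(\mu||\nu)+\norm{\bbE_{\mu\otimes\mu}[\rho]\,\mu-\bbE_{\nu\otimes\nu}[\rho]\,\nu}$. By Theorem~\ref{thm:three}, $\tau$ is not equivalent to any bounded unpaired divergence.

\subsection{Example: Smooth Changes of Coordinates}
Let $X$ be compact, and take the IPM with $\mathcal V=\{v\in C^1(X):|v|\le1,\ \int|\nabla v|\le1\}$. A diffeomorphism changes it by at most a constant factor. Let the target be normalized volume. Finitely supported measures stay at distance at least $1$ from it, because narrow bumps have small $\int|\nabla v|$. Uniformly bounded densities that converge weakly do converge in the IPM, because $\mathcal V$ is relatively compact in $L^1$. So this IPM is in none of the four classes, and homeomorphisms cannot be replaced by diffeomorphisms.

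\section{Related Work}
The comparison of GAN objectives by their convergent sequences appears in~\cite{WGAN}, and~\cite{LBC} identifies the two extreme classes. The weakest class has received the most attention. Billingsley and Tops{\o}e~\cite{BT} describe the function classes over which weak convergence is uniform, and Simon-Gabriel et al.~\cite{SG} characterize, for a large class of kernels, the MMDs that metrize weak convergence. The metric $\tA$ is due to Sriperumbudur et al.~\cite{KernelChoice}, and Arbel et al.~\cite{Arbel} observed that it is not weakly continuous at a point mass. On the real line, the condition in Lemma~\ref{lem:atom} is the classical criterion for convergence in Kolmogorov distance. It differs from the weak atomic convergence of Ethier and Kurtz~\cite{EK}, in which atoms may move. Our contribution concerning $\tA$ is the uniqueness of its class.

The closest results are uniqueness theorems of Chentsov type~\cite{Chentsov}. Bauer, Bruveris and Michor~\cite{BBM} prove that, on a closed manifold of dimension at least two, the Fisher--Rao metric is up to scale the only smooth diffeomorphism-invariant Riemannian metric on smooth positive probability densities. Tr\'esor et al.~\cite{Tresor} derive classical divergences from the invariance of an inference rule under reformulation. Sriperumbudur et al.~\cite{IPM} show that total variation is the only nontrivial IPM that is also an $f$-divergence. These results concern exact invariance of values or of minimizers, which excludes the Wasserstein distance and the MMD. We assume only that convergence is invariant, and we are not aware of an earlier classification under this assumption. Izzo~\cite{Izzo} proves a rigidity theorem in a similar spirit for uniform algebras.

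Several of our tools are classical. A profile encodes the Young measure of the density ratios. The passage from pointwise to locally uniform convergence on $G$ is Osgood's Baire category argument. We use Blackwell's comparison of experiments~\cite{Blackwell}, which Lin et al.~\cite{PacGAN} applied to mode collapse in GANs. Discriminators that see two samples at once are studied in~\cite{Rel,Pairwise}.

We do not treat dimension one, manifolds with boundary, or unbounded divergences other than IPMs. Theorem~\ref{thm:budgets}(ii) makes no claim at targets that are not OU measures.

\appendix
\section{Proof of Theorem~\ref{thm:compare}}
A \emph{system of cells} is a finite family of disjoint connected open subsets of $X$. A map or Markov kernel \emph{respects} the cells if it sends each cell into itself and fixes every point outside the cells. We first obtain a bound that is uniform over the homeomorphisms respecting a system of cells, and then extend it to kernels. Neither step needs $\tau$ to be bounded.

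\begin{lemma}\label{lem:baire}
Let $\tau$ be coordinate-free and let $\nu_n\tto\mu$. There is $g\in G$ with the following property. For every $\epsilon>0$ and every finite measure $\kappa$, there are an integer $N$ and a system of cells covering $\kappa$-almost all of $X$ such that
\[
\tau(hg\mu||hg\nu_n)\le\epsilon
\]
for all $n\ge N$ and all $h\in G$ that respect the cells.
\end{lemma}
\begin{proof}
The sets $F_{k,N}=\{g:\tau(g\mu||g\nu_n)\le1/k\text{ for all }n\ge N\}$ are closed by lower semi-continuity. For each $k$ they cover $G$. By Baire's theorem the open set $\bigcup_N\operatorname{int}F_{k,N}$ is dense for each $k$, and some $g$ lies in all these open sets. Hence, given $\epsilon$, there are $N$, $r>0$ and a compact set $C$ such that the required bound holds whenever $n\ge N$ and $h$ moves each point of $C$ by less than $r$.

If $X=\Real^d$, take a grid of cubes of diameter less than $r$ whose hyperplanes are $\kappa$-null, and a large closed cube that contains $C$ and is made of grid cubes. The cells are the open grid cubes inside it, together with its exterior, which is connected since $d\geq 2$.

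If $X$ is compact, take the open top-dimensional simplices of a fine smooth triangulation whose skeleton $\Sigma$ is $\kappa$-null. To arrange this, let $\phi_s$ be the composition of the time-$s_j$ flows of finitely many vector fields that span every tangent space. For small $s$ the maps $s\mapsto\phi_s(x)$ are submersions. So Fubini's theorem gives $\kappa(\phi_s^{-1}\Sigma)=0$ for almost every small $s$, and we move the triangulation by $\phi_s^{-1}$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Suppose that $\tau(h\mu||h\nu)\le\epsilon$ for all $h\in G$ that respect a system of cells. Let $P$ be a Markov kernel that respects the cells, and let $A$ be the set of atoms $x$ of $\mu$ at which $P(x,\cdot)$ is not a point mass. Then, for every $f\in\mathcal F$,
\[
\bbE_{P\mu\otimes P\nu}[f]\le\epsilon+2\norm{f}_\infty\,\mu(A).
\]
\end{lemma}
\begin{proof}
First let $P$ be given by a Borel map $T$. Fix a cell $Q$ and $\delta>0$. By Lusin's theorem and the Vitali--Besicovitch covering theorem, there are finitely many disjoint small closed balls $B_j\subset Q$ and distinct points $y_j\in Q$ with the following property: outside a set of $(\mu+\nu)$-measure at most $\delta$, every $x\in Q$ lies in some $B_j$ and satisfies $\rho(Tx,y_j)<\delta$.

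Since $Q$ is connected and $d\ge2$, some homeomorphism with compact support in $Q$ sends the centre of each $B_j$ to $y_j$. Precompose it with a homeomorphism, supported near the balls, that shrinks each ball sufficiently close to its centre. The result is within $2\delta$ of $T$ outside the exceptional set. Doing this in every cell shows that $T$ is a limit in $(\mu+\nu)$-measure of homeomorphisms that respect the cells. Therefore $\bbE_{T\mu\otimes T\nu}[f]\le\epsilon$.

In general, write $P(x,\cdot)$ as the law of $\Phi(x,U)$, where $U$ is uniform on $[0,1]$, $\Phi$ is Borel, and each map $\Phi(\cdot,u)$ respects the cells. Partition $X$ into countably many Borel sets $D_j$ of diameter less than $1/k$. Put $T_kx=\Phi(x,U_j)$ on $D_j$, with independent uniform variables $U_j$. The first part gives
\[
\iint\bbE\big[f(T_kx,T_ky)\big]\,d\mu(x)\,d\nu(y)\le\epsilon .
\]
The integrand equals $\bbE_{P(x,\cdot)\otimes P(y,\cdot)}[f]$ if $\rho(x,y)>1/k$, and also if $P(x,\cdot)$ is a point mass. As $k\to\infty$, the $\mu\otimes\nu$-measure of the remaining pairs tends to $\sum_{x\in A}\mu(\{x\})\nu(\{x\})\le\mu(A)$.
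\end{proof}

We also need Blackwell's theorem for dichotomies~\cite{Blackwell,Torgersen}. For two pairs of probability measures on standard Borel spaces, it states that some Markov kernel sends $(\alpha,\beta)$ to $(\alpha',\beta')$ if and only if
\begin{equation}\label{blackwell}
\norm{\beta\wedge\gamma\alpha}\le\norm{\beta'\wedge\gamma\alpha'}\quad\text{for all }\gamma>0.
\end{equation}

\begin{lemma}\label{lem:blackwell}
Let two pairs of finite measures satisfy \eqref{blackwell}, with $\norm\alpha\le\norm{\alpha'}$ and $\norm\beta<\norm{\beta'}$. Then there is a Markov kernel $L$ with $L\alpha\le\alpha'$ and $L\beta\le\beta'$.
\end{lemma}
\begin{proof}
If $\alpha'=0$, take the constant kernel $\beta'/\norm{\beta'}$. Otherwise add two points to the first space. Give one of them $\alpha$-mass $\norm{\alpha'}-\norm\alpha$, and give the other $\beta$-mass $\norm{\beta'}-\norm\beta$. This leaves \eqref{blackwell} unchanged. Normalizing the four measures now rescales $\gamma$ in the same way on both sides. Apply Blackwell's theorem and restrict the kernel to the original space.
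\end{proof}

We turn to the main proof. Let $\tau\le M$. Its hypotheses and conclusion are invariant under $G$, so we may assume that $g$ in Lemma~\ref{lem:baire} is the identity. Fix $\epsilon,t>0$. Take the cells $Q_i$ given by that lemma for $\kappa=\mu$, and discard those of $\mu$-measure zero. The remaining cells have $\mu$-null boundaries, so $\nu_n(Q_i)$ and $\nu'_n(Q_i)$ tend to $\mu(Q_i)>0$. We will show that $\tau(\mu||\nu'_m)\le\epsilon+2tM$ for large $m$.

\paragraph{Step 1: the atoms.}
Let $S$ be the set of atoms of $\mu$, let $a=\mu|_S$, and let $b(dx)=e_x(1)\,a(dx)$. For $x\in S$, weak convergence gives $\limsup\nu_n(\{x\})\le\mu(\{x\})$. The definition of a profile then gives
\[
\nu_n(\{x\})\to b(\{x\}),\qquad \liminf_m\nu'_m(\{x\})\ge b(\{x\}).
\]
Choose finite sets $S_n$ that increase to $S$ so slowly that $\norm{\nu_n|_{S_n}-b}\to0$.

Define $R:S\to S$ as follows. In each cell charged by $b$, choose one atom of $b$, and send to it all atoms of $b$ in that cell outside a large finite set. Fix all other points. The measure $Rb$ has finite support. If the finite sets are large enough, then $Ra\le(1+t)a$ and $Rb\le(1+t/2)b$. Hence, for large $m$,
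\begin{equation}\label{atoms}
Ra\le(1+t)a,\qquad Rb\le(1+t)\nu'_m.
\end{equation}

\paragraph{Step 2: a limit experiment in each cell.}
Let $\ell_n=d\nu_n/d(\mu+\nu_n)$, with values in $[0,1]$. After passing to a subsequence of $(\nu_n)$, the image of $(\mu+\nu_n)|_{Q_i\setminus S_n}$ under $\ell_n$ converges weakly to a measure $\kappa_i$, for each $i$. The images of $\mu|_{Q_i\setminus S_n}$ and $\nu_n|_{Q_i\setminus S_n}$ then converge to $\alpha_i=(1-s)\kappa_i(ds)$ and $\beta_i=s\,\kappa_i(ds)$. We have
\begin{gather*}
\norm{\alpha_i}=\mu(Q_i\setminus S),\qquad\norm{\beta_i}=\mu(Q_i)-b(Q_i),\\
\norm{\beta_i\wedge\gamma\alpha_i}=\lim_n(\nu_n\wedge\gamma\mu)(Q_i\setminus S_n)=\int_{Q_i\setminus S}e_x(\gamma)\,d\mu(x).
\end{gather*}
We claim that for all Markov kernels $L_i$ from $[0,1]$ to $Q_i$,
\begin{equation}\label{limitdpi}
\tau\Big(Ra+\sum_iL_i\alpha_i\,\Big|\Big|\,Rb+\sum_iL_i\beta_i\Big)\le\epsilon.
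\end{equation}
Suppose first that the maps $s\mapsto L_i(s,\cdot)$ are weakly continuous. Let $P_n(x,\cdot)$ be $\delta_{Rx}$ on $S_n$, $L_i(\ell_n(x),\cdot)$ on $Q_i\setminus S_n$, and $\delta_x$ elsewhere. Then $P_n\mu$ and $P_n\nu_n$ converge weakly to the two arguments in \eqref{limitdpi}. For fixed $f\in\mathcal F$ and large $n$, Lemma~\ref{lem:kernel} gives
\[
\bbE_{P_n\mu\otimes P_n\nu_n}[f]\le\epsilon+2\norm f_\infty\,\mu(S\setminus S_n).
\]
Letting $n\to\infty$ and then taking the supremum over $f$ proves \eqref{limitdpi} in this case. By Lusin's theorem and linear interpolation, an arbitrary $L_i$ agrees with a continuous kernel outside a set of arbitrarily small $\kappa_i$-measure. Lower semi-continuity proves the claim.

\paragraph{Step 3: comparison with $\nu'_m$.}
Fix $i$, and put
\[
p(\gamma)=\norm{\beta_i\wedge\gamma\alpha_i},\qquad p_m(\gamma)=(\nu'_m\wedge\gamma\mu)(Q_i\setminus S).
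\]
Since $e'\ge e$, we have $\lim_mp_m\ge p$ pointwise. We claim that $p\le(1+t)p_m$ on all of $(0,\infty)$ for large $m$.

This is clear if $p=0$. Otherwise $p>0$ everywhere by concavity, and both $\lim_{\gamma\to0}p(\gamma)/\gamma$ and $\lim_{\gamma\to\infty}p(\gamma)$ are finite and positive. Choose $\Gamma>1$ so that these limits are at most $\sqrt{1+t}$ times the corresponding values at $1/\Gamma$ and $\Gamma$. All the functions are $1$-Lipschitz, so $p\le\sqrt{1+t}\,p_m$ on $[1/\Gamma,\Gamma]$ for large $m$. The claim follows outside this interval because $p_m$ is nondecreasing and $p_m(\gamma)/\gamma$ is nonincreasing.

For large $m$ define the positive measures
\[
\alpha_i'=(1+t)\mu|_{Q_i\setminus S},\qquad\beta_i'=\big((1+t)\nu'_m-Rb\big)|_{Q_i}.
\]
We have $\norm{\beta'_i\wedge\gamma\alpha'_i}=(1+t)p_m(\gamma)$ and $\norm{\alpha_i}\le\norm{\alpha_i'}$. Also $\norm{\beta_i'}\to\norm{\beta_i}+t\mu(Q_i)$. So for large $m$, Lemma~\ref{lem:blackwell} provides kernels $L_i$ with $L_i\alpha_i\le\alpha'_i$ and $L_i\beta_i\le\beta'_i$. By \eqref{atoms}, the two arguments in \eqref{limitdpi} are then at most $(1+t)\mu$ and $(1+t)\nu'_m$. Now \eqref{slack} gives $\tau(\mu||\nu'_m)\le\epsilon+2tM$, as required.

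\section{Proof of Theorem~\ref{thm:budgets}}\label{app:budgets}
We use two classical facts about homeomorphisms~\cite{OU,AP}. For $\Real^d$ they follow from the versions for the closed cube, by identifying $\Real^d$ with its interior.
\begin{enumerate}
\item[(H1)] If $\mu$ and $\mu'$ are OU measures, then $g\mu=\mu'$ for some $g\in G$.
\item[(H2)] If $\mu$ is an OU measure, then every automorphism of the measure space $(X,\mu)$ is a limit in measure of $\mu$-preserving homeomorphisms.
\end{enumerate}
If measure-preserving maps $g_l$ converge in measure to $T$, then $\phi\circ g_l\to\phi\circ T$ in measure for every Borel $\phi$, by Lusin's theorem. So by (H2), any two sets of positive measure can be made to overlap by a $\mu$-preserving homeomorphism. An exhaustion argument gives a third fact, for later use.
\begin{enumerate}
\item[(H3)] If $\mu$ is an OU measure and $\mu(B)>0$, then there are $\mu$-preserving $g_1,g_2,\ldots\in G$ with $\mu(\bigcup_jg_jB)=1$.
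\end{enumerate}

\paragraph{Part (i).}
To the function \eqref{piece} associate the functional $c\norm\alpha-\sum_iw_i\norm{\beta\wedge\gamma_i\alpha}$ of two finite measures. For a budget $\Psi$, let $\widehat\Psi(\alpha,\beta)$ be the corresponding finite maximum. Since
\[
\norm{\beta\wedge\gamma\alpha}=\inf\Big\{\int\phi\,d\beta+\gamma\int(1-\phi)\,d\alpha:\ \phi\in C(X,[0,1])\Big\},
\]
$\widehat\Psi$ is a supremum of functionals $\int u\,d\alpha+\int v\,d\beta$ with $u,v\in C_b(X)$.

Let $(\chi^k_i)_i$, $k\ge1$, be finite continuous partitions of unity that are dense, for each number of terms, under uniform convergence on compact sets. Define
\[
\tau(\mu||\nu)=\tW(\mu||\nu)+\sum_{j,k\geq1}\frac{2^{-j-k}}{1+|\Psi_j(0)|}\Big(\sum_i\widehat\Psi_j(\chi_i^k\mu,\chi_i^k\nu)\Big)_+ .
\]
The inner sum is at most $\Psi_j(0)$, and it equals $\Psi_j(e^{\max})\le0$ when $\nu=\mu$. Suprema of unpaired functionals are closed under finite sums, positive parts and increasing limits. So $\tau$ is a bounded unpaired divergence.

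Write $\Psi_j=\max_l\psi_l$, with each $\psi_l$ of the form \eqref{piece}. Along a sequence with profile $e$, the inner sum tends to
\[
\sum_i\max_l\int\chi_i^k(x)\,\psi_l(e_x)\,d\mu(x).
\]
This is at most $\int\Psi_j(e_x)\,d\mu$. Its supremum over $k$ equals that integral, as one sees by approximating in $L^1(\mu)$ the partition of $X$ according to the first maximizing index $l$. So $\tau$ tends to zero along the sequence exactly when all the budgets are met. Passing to subsequences identifies convergence in $\tau$ with convergence within the budgets. The latter is invariant under $G$.

\paragraph{Part (ii).}
Let $\mu$ be an OU measure. Let $\cK\subseteq\prob(\cE)$ be the set of laws, under $\mu$, of the fields in $K_\tau(\mu)$. It contains the point mass at $e^{\max}$, and by (H1) it does not depend on $\mu$. We establish three properties.

First, $K_\tau(\mu)$ is closed: if $e^k\in K_\tau(\mu)$ and $e^k(\gamma)\to e(\gamma)$ weak-* for every $\gamma$, then $e\in K_\tau(\mu)$. Indeed, the weak-* topology is metrizable on bounded sets and only rational $\gamma$ matter. So it suffices to pick one sufficiently late term from the $k$th sequence, for each $k$.

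Second, every field $e'$ whose law is in $\cK$ belongs to $K_\tau(\mu)$. Let $e\in K_\tau(\mu)$ have the same law, and partition $\cE$ into finitely many small Borel sets. Their preimages under $e$ and $e'$ have equal masses. So there is an automorphism $T$ of $(X,\mu)$ for which $e\circ T$ is almost everywhere close to $e'$. For each $\mu$-preserving $g\in G$ we have $e\circ g\in K_\tau(\mu)$. Now apply (H2) and the first property.

Third, $\cK$ is compact and convex. Since $(X,\mu)$ is isomorphic to the unit interval, Skorokhod's theorem realizes a convergent sequence of laws by almost everywhere convergent fields. The first two properties then show that $\cK$ is closed. For convexity, take $\Lambda_1,\Lambda_2\in\cK$, mutually singular OU measures $\mu_1,\mu_2$, and sequences $\nu_n^i\tto\mu_i$ whose profiles have laws $\Lambda_i$.

We may assume $\nu_n^i\ll\mu_i$. To achieve this, approximate the singular part of $\nu^i_n$ weakly by a finitely supported measure of the same mass, and spread each of its atoms according to $\mu_i$ over a tiny ball. If the approximation errors, the radii and the total $\mu_i$-measure of the balls tend to zero, then the weak limit and the profile are unchanged. By Theorem~\ref{thm:compare}, the new sequence still converges in $\tau$.

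Joint convexity now gives $(\nu_n^1+\nu_n^2)/2\tto(\mu_1+\mu_2)/2$. The profile of this sequence has law $(\Lambda_1+\Lambda_2)/2$. So $\cK$ is midpoint convex and closed, hence convex.

As budgets, take a countable uniformly dense subfamily of the functions
\[
\Psi-\max_{\Lambda\in\cK}\int\Psi\,d\Lambda,\qquad\Psi\in\cC.
\]
Every sequence $\nu_n\tto\mu$ meets them. Conversely, let $\nu_n\wto\mu$ have a profile $e'$ that meets them, and let $\Lambda'$ be the law of $e'$. Then $\int\Psi\,d\Lambda'\le\max_{\Lambda\in\cK}\int\Psi\,d\Lambda$ for each $\Psi\in\cC$. By the minimax theorem, a single $\Lambda\in\cK$ satisfies $\int\Psi\,d\Lambda'\le\int\Psi\,d\Lambda$ for all $\Psi\in\cC$.

The dilation theorem (\cite{Strassen}; \cite[Chapter XI]{Meyer}) applies to such an inequality for any convex cone of continuous functions on a compact metric space that contains the constants and is closed under maxima. It gives a kernel $P$ on $\cE$ such that $P\Lambda'=\Lambda$ and $\Psi(z)\le\int\Psi\,dP(z,\cdot)$ for $\Lambda'$-almost every $z$ and all $\Psi\in\cC$. Let $\bar e_x$ be the barycentre of $P(e'_x,\cdot)$. Taking $\Psi(z)=-z(\gamma)$ shows that $\bar e\le e'$ almost everywhere.

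It remains to show that $\bar e\in K_\tau(\mu)$. Write $P(e'_x,\cdot)$ as the law of $\Phi(x,U)$ with $U$ uniform. Take a countable Borel partition of $X$ of mesh $1/k$. Choose an isomorphism $\theta_k$ from $(X,\mu)$ to $(X\times[0,1],\mu\otimes du)$ that maps each part $A$ onto $A\times[0,1]$, up to null sets. The field $\Phi\circ\theta_k$ has law $\Lambda$, so it lies in $K_\tau(\mu)$. It has the same integral as $\bar e$ over each part, so it converges weak-* to $\bar e$. Thus $\bar e\in K_\tau(\mu)$, and Theorem~\ref{thm:compare} gives $\nu_n\tto\mu$. Passing to subsequences completes the proof.

\section{Proof of Lemma~\ref{lem:atom}}
Recall that $\mathrm{MMD}_h^2(\mu,\nu)=\iint k_h\,d(\mu-\nu)\,d(\mu-\nu)$. As $h\to0$ this tends to $\sum_x(\mu(\{x\})-\nu(\{x\}))^2$. Since $\mathrm{MMD}_1$ metrizes weak convergence~\cite{SG}, the two conditions are necessary.

Conversely, assume them. Let $a$ be the atomic part of $\mu$, and let $a_n=a\wedge\nu_n$. By dominated convergence, $\norm{a-a_n}\to0$. Hence
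\[
|\nu_n-\mu|\le\nu_n+\mu-2a_n\wto2(\mu-a).
\]
Since $0\le k_h\le k_r$ for $h\le r$,
\[
\limsup_n\ \sup_{h\le r}\mathrm{MMD}_h^2(\mu,\nu_n)\le4\iint k_r\,d(\mu-a)\,d(\mu-a).
\]
The right side tends to zero with $r$, because $\mu-a$ has no atoms. For $h\ge r$, the functions in the unit ball of the reproducing kernel Hilbert space of $k_h$ are bounded by $1$ and are $(\sqrt2/r)$-Lipschitz. So $\sup_{h\ge r}\mathrm{MMD}_h$ is at most a constant multiple of $\tW$, and it tends to zero for each fixed $r$.

\section{Proof of Theorem~\ref{thm:three}}
Say that $\tau$ is \emph{weak at} $\lambda$ if $\nu_n\wto\lambda$ implies $\nu_n\tto\lambda$. A \emph{ball} will mean an open ball of a metric that metrizes $\tau$. We start with two consequences of Theorem~\ref{thm:compare} that do not require $\tau$ to be unpaired.

\begin{lemma}\label{lem:two}
Let $\tau$ be bounded, metrizable and coordinate-free.
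\begin{enumerate}
\item[\textnormal{(i)}] If $\inf_{\omega\in O}\norm{\omega\wedge\lambda}=0$ for every ball $O$ about $\lambda$, then $\tau$ is weak at $\lambda$.
\item[\textnormal{(ii)}] Let $e\in K_\tau(\mu)$, let $0<\eta\le1/2$, and let $B=\{x:e_x(1)\le1-2\eta\}$. If $|r_n|\le\eta\mathbf 1_B$, $\int r_n\,d\mu=0$ and $r_n\to0$ weak-* in $L^\infty(\mu)$, then $(1+r_n)\mu\tto\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the hypothesis gives $0\in K_\tau(\lambda)$, and every profile is at least $0$.

In (ii), let $e'$ be the profile of a subsequence of $(1+r_n)\mu$. If $x\notin B$ or $|\gamma-1|\ge\eta$, then $e'_x(\gamma)=e^{\max}(\gamma)$. Otherwise $e'_x(\gamma)\ge1-\eta\ge e_x(1)+\eta\ge e_x(\gamma)$. So $e'\ge e$ almost everywhere.
\end{proof}

Now let $\tau\le M$ also be unpaired. Joint convexity has two consequences. The first is that a perturbation of $\mu$ can be transferred to any target that dominates a multiple of $\mu$:
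\begin{equation}\label{transfer}
\omega\ge t\mu\quad\Longrightarrow\quad\tau\big(\omega\,||\,\omega+t(\nu-\mu)\big)\le t\,\tau(\mu||\nu).
\end{equation}
The second is that $\tau$ is weak at any countable mixture $\mu=\sum_ip_i\mu_i$ of targets at which it is weak. Indeed, let $\nu_n\wto\mu$. Take random variables $Y_n\sim\nu_n$ converging almost surely to $Y\sim\mu$, and adjoin an index $I$ with law $(p_i)$ such that $Y$ has law $\mu_i$ given $I=i$. The conditional laws $\nu_{n,i}$ of $Y_n$ converge weakly to $\mu_i$. So $\tau(\mu||\nu_n)\le\sum_ip_i\tau(\mu_i||\nu_{n,i})\to0$ by bounded convergence.

If $\tau$ is stronger than $\tTV$, then it is equivalent to $\tTV$, since it is bounded. Two cases remain.

\paragraph{Case 1: $\tau$ is not stronger than $\tA$.}
By Lemma~\ref{lem:atom} and the portmanteau theorem, there are a sequence $\nu_n\tto\mu$ with a profile $e$, a point $x$, and $c>0$ such that $\nu_n(\{x\})\to\mu(\{x\})-c$. Thus $e_x(\gamma)=\min(1-c/\mu(\{x\}),\gamma)$. Choose points $x_n\to x$ that are not atoms of $\mu$. For $0\leq c'\le c$, the sequence $\mu+c'(\delta_{x_n}-\delta_x)$ has profile at least $e_x$ at $x$, and equal to $e^{\max}$ elsewhere. By Theorem~\ref{thm:compare} it converges to $\mu$ in $\tau$.

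Let $O$ be a ball about $\delta_x$. For all small $t>0$ it contains $\omega_0=t\mu+(1-t)\delta_x$. Choose an integer $N\ge1/(tc)$. For $k<N$ define
\[
\omega_{k+1}=\omega_k+\frac{1-t}{N}(\delta_{x_{n_k}}-\delta_x).
\]
Each $\omega_k$ dominates $t\mu$. Since $O$ is open, \eqref{transfer} lets us choose the $n_k$ successively so that every $\omega_k$ lies in $O$. Finally $\omega_N(\{x\})\le t$. By Lemma~\ref{lem:two}(i), $\tau$ is weak at $\delta_x$. As $G$ acts transitively on $X$, it is weak at every point mass.

For any weakly convergent sequence $\lambda_n\wto\lambda$, take $Y_n\sim\lambda_n$ converging almost surely to $Y\sim\lambda$. Since $\tau$ is unpaired and bounded,
\[
\tau(\lambda||\lambda_n)\le\bbE\big[\tau(\delta_Y||\delta_{Y_n})\big]\to0.
\]
So $\tau$ is equivalent to $\tW$.

\paragraph{Case 2: $\tau$ is stronger than $\tA$ but not stronger than $\tTV$.}
There are $\mu$, $e\in K_\tau(\mu)$ and $\eta$ such that the set $B$ of Lemma~\ref{lem:two}(ii) has positive measure. It contains no atom of $\mu$, because $\tau$ is stronger than $\tA$. Let $A\subseteq B$ have positive measure, and put $\lambda=\mu|_A/\mu(A)$. We first show that $\tau$ is weak at $\lambda$, by letting the density perform a random walk.

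Let $O$ be a ball about $\lambda$. Take $t>0$ so small that $t\mu+(1-t)\lambda\in O$, and take an integer $N\ge1/(t\eta\mu(A))$. For a function $Z:A\to\{0,1,2,\dots\}$ with $\lambda$-mean $N$, put
\[
\omega[Z]=t\mu+(1-t)\frac ZN\,\lambda.
\]
Start from the constant $Z_0=N$, and suppose that $\omega[Z_k]\in O$. Take a countable Borel partition of $\{Z_k>0\}$ of mesh $1/n$ that refines the level sets of $Z_k$. Let $s_n$ be $+1$ on half of the mass of each part, $-1$ on the other half, and $0$ outside $\{Z_k>0\}$. Then $s_n\to0$ weak-*. Lemma~\ref{lem:two}(ii) and \eqref{transfer} give $\omega[Z_k+s_n]\tto\omega[Z_k]$. So for large $n$ the function $Z_{k+1}=Z_k+s_n$ satisfies $\omega[Z_{k+1}]\in O$.

Under $\lambda$, the law of $Z_k$ is that of a simple random walk at time $k$, started at $N$ and absorbed at $0$. Hence
\[
\norm{\omega[Z_k]\wedge\lambda}\le t+\lambda(Z_k>0)\longrightarrow t.
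\]
By Lemma~\ref{lem:two}(i), $\tau$ is weak at $\lambda$. Every nonnegative Borel function is a countable nonnegative combination of indicators. So $\tau$ is weak at every probability measure that is absolutely continuous with respect to $\mu_B=\mu|_B/\mu(B)$. The same holds with $g\mu_B$ in place of $\mu_B$, for any $g\in G$.

Next let $\lambda$ be any nonatomic probability measure, and fix an OU measure $\theta$. By (H1), some $g\in G$ sends $(\theta+\mu_B)/2$ to $\theta'=(\theta+\lambda)/2$. Then $g\mu_B$ has the same null sets as $\theta'|_{B'}$, for some set $B'$ of positive measure. By (H3) applied to $\theta'$ and $B'$, the measure $\lambda$ is a countable mixture of measures, each absolutely continuous with respect to some $g_jg\mu_B$. So $\tau$ is weak at $\lambda$.

Finally, let $\tA(\omega||\omega_n)\to0$. Let $a$ be the atomic part of $\omega$, let $a_n=a\wedge\omega_n$, and let $\epsilon_n=\norm{a-a_n}$, which tends to zero. If $\omega=a$, the sequence converges in total variation and hence in $\tau$. Otherwise put $p=\norm{\omega-a}$, $\lambda=(\omega-a)/p$ and $\lambda_n=(\omega_n-a_n)/(p+\epsilon_n)$. Then $\lambda$ is nonatomic, $\lambda_n\wto\lambda$, and
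\[
(\omega,\omega_n)=(a_n,a_n)+p\,(\lambda,\lambda_n)+(a-a_n,\epsilon_n\lambda_n).
\]
Joint convexity gives $\tau(\omega||\omega_n)\le p\,\tau(\lambda||\lambda_n)+M\epsilon_n\to0$. So $\tau$ is equivalent to $\tA$.

\section{Proof of Corollary~\ref{cor:ipm}}
An IPM is unpaired and metrizable. By Theorem~\ref{thm:three}, it suffices to show that a coordinate-free IPM $\tau$ that is not equivalent to $\tT$ is bounded. Write $\tau(\mu||\nu)=\norm{\nu-\mu}_{\mathcal V}$, a seminorm that may be infinite, and put $q(x,y)=\norm{\delta_x-\delta_y}_{\mathcal V}$. Since $\tau\le\sup q$, we need only bound $q$.

By assumption there are $\mu\ne\nu$ with $\tau(\mu||\nu)<\infty$. Then $\nu_n=\mu+(\nu-\mu)/n\tto\mu$. Take $g$ from Lemma~\ref{lem:baire}, and apply that lemma with $\epsilon=1$ and $\kappa=g(\mu+\nu)$. Put $\xi=g(\nu_N-\mu)\ne0$. By Lemma~\ref{lem:kernel}, $\norm{T\xi}_{\mathcal V}\le1$ for every Borel map $T$ that respects the cells.

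Some cell contains a set $A$ with $\xi(A)\ne0$. Let $T$ and $T'$ collapse $A$ to distinct points $x$ and $y$ of that cell, and fix all other points. Then $T\xi-T'\xi=\xi(A)(\delta_x-\delta_y)$, so $q(x,y)<\infty$. Equivalently, $\delta_x+(\delta_y-\delta_x)/n\tto\delta_x$. As $G$ acts transitively on pairs of distinct points, $q$ is finite everywhere.

Suppose that $q$ is unbounded, and fix $x$. By the triangle inequality there are points $z_k$ with $q(x,z_k)\to\infty$. After passing to a subsequence, either the $z_k$ converge to the centre of a coordinate ball with strictly decreasing radii, or $X=\Real^d$ and $|z_k|$ increases strictly to infinity. Choose $t_k\in(0,1)$ with $t_kq(x,z_k)\to0$, so that also $t_k\to0$. Then choose strictly increasing indices $l(k)$ with $t_kq(x,z_{l(k)})\ge1$.

There is $h\in G$ with $hz_k=z_{l(k)}$ for all $k$. To construct it, rotate each sphere about the centre by a rotation that depends continuously on the radius $r>0$, and then apply an increasing change of the radius. In the case of a coordinate ball, take both to be the identity near its boundary. The sequence $(1-t_k)\delta_x+t_k\delta_{z_k}$ converges to $\delta_x$ in $\tau$. After applying $h$, the divergence is
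\[
t_k\,q(hx,z_{l(k)})\ge1-t_k\,q(x,hx)\longrightarrow1.
\]
This contradicts the assumption that $\tau$ is coordinate-free.

\section{Proof of Theorem~\ref{thm:paired}}
Suppose that the first alternative fails. Then there are an OU measure $\mu$, a profile $e\in K_\tau(\mu)$ and $\eta$ such that the set $B$ of Lemma~\ref{lem:two}(ii) has positive measure. Inequality \eqref{transfer} is no longer available, and we use (H1) in its place.

By (H3) there are $\mu$-preserving $g_j\in G$ and disjoint sets $B_j\subseteq g_jB$ that cover almost all of $X$. Put $w=\eta\sum_{j\geq1}2^{-j}\mathbf 1_{B_j}$, so that $0<w\le1/2$ almost everywhere. Let $s_n:X\to\{-1,1\}$ have mean zero on each $B_j$ and tend to zero weak-*; such signs are obtained by halving the parts of fine partitions. Lemma~\ref{lem:two}(ii), applied to the profiles $e\circ g_j^{-1}$, gives $(1+\eta\mathbf 1_{B_j}s_n)\mu\tto\mu$ for each $j$. By boundedness and convexity in the second argument,
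\[
(1+ws_n)\mu=\sum_j2^{-j}(1+\eta\mathbf 1_{B_j}s_n)\mu\ \tto\ \mu.
\]
By (H1), every OU measure $\omega$ has a function $w'$ and weak-* null signs $s_n'$ with $(1+w's_n')\omega\tto\omega$. The law of $w'$ under $\omega$ is the law of $w$ under $\mu$.

Fix a ball $O$ about $\mu$, and let
\[
m=\inf\Big\{\int\sqrt Z\,d\mu:\ Z>0,\ Z\mu\in O\Big\}.
\]
Suppose that $m>0$, and choose $r>0$ with $\mu(w<r)\le m^2/4$. Let $Z$ be admissible, and take $w'$ and $s'_n$ for the OU measure $\omega=Z\mu$. Since $O$ is open, $Z(1+w's_n')$ is admissible for large $n$. Letting $n\to\infty$ gives
\[
m\le\int\sqrt Z\;\frac{\sqrt{1+w'}+\sqrt{1-w'}}2\,d\mu\le\int\sqrt Z\,d\mu-\frac18\int(w')^2\sqrt Z\,d\mu.
\]
By the Cauchy--Schwarz inequality, $\int_{\{w'<r\}}\sqrt Z\,d\mu\le\omega(w'<r)^{1/2}\le m/2$. Therefore $\int(w')^2\sqrt Z\,d\mu\ge r^2m/2$. Taking the infimum over $Z$ gives $m\le m-r^2m/16$, a contradiction.

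So $m=0$. Since $\norm{Z\mu\wedge\mu}\le\int\sqrt Z\,d\mu$, Lemma~\ref{lem:two}(i) shows that $\tau$ is weak at $\mu$. By (H1) it is weak at every OU measure.

Finally let $\lambda$ be nonatomic. Every ball about $\lambda$ contains the OU measure $(1-t)\lambda+t\mu$ for small $t>0$. As the ball is open and $\tau$ is weak at that measure, the ball also contains a finitely supported measure, which is singular to $\lambda$. By Lemma~\ref{lem:two}(i), $\tau$ is weak at $\lambda$.

\end{document}
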